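# Can a Transformer Ignore Its Prefix? A Theory of Immunity and Its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of prefix-tuning ask how much control a prefix can have over a frozen transformer. We ask how little it can have. Can a model be reimplemented so that it behaves exactly as before, yet ignores prefixes chosen with full knowledge of its weights? We answer this for decoders with residual connections and normalized attention inputs. Complete immunity is impossible, whatever the weights. However, every next-token behaviour has an implementation with $O(\log n)$ attention layers on which any prefix of length at most $n$ leaves the logits exactly unchanged, except on inputs that begin with one exceptional word of each length. This depth is optimal up to a constant factor, regardless of width. The construction is very wide, but if inputs may begin with a few random bits, a given transformer can be protected with one extra layer and modest extra width. Hence the failure of prefix-tuning does not show that a model lacks a skill.

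## 1 Introduction

Prefix-tuning adapts a frozen transformer by adding trainable vectors to the input of every attention layer (Li & Liang, 2021). Petrov et al. (2024a) showed that a prefix can only shrink the output of an attention head and add a bias to it. They also built transformers for which this is enough to dictate the answer to every input. Later work proved universality for constructed weights (Petrov et al., 2024b) and for random ones (Hsu & Lai, 2026).

The opposite extreme matters too. Petrov et al. suggest reading a failure of prefix-tuning as evidence of a missing skill, and they point out that limited control may be useful for alignment. Both points depend on how little control a prefix can have. Their example of a model that no prefix can steer has a zero weight matrix, so it ignores its input as well. We study models that must keep a prescribed behaviour, and answer four questions.

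1. **Can a transformer read its input and ignore every prefix?** No. For any weights and any two first tokens, two prefixes of length one make these tokens indistinguishable to all later positions.

2. **How close to immunity can it get?** Within one exception per length. Any behaviour can be implemented so that each prefix of length at most $n$ affects only the inputs that begin with one exceptional word of each length. With vocabulary size $V$, these are less than a fraction $1/(V-1)$ of the inputs.

3. **What does this cost?** It takes $\Theta(\log n)$ attention layers. The lower bound holds for every width and all weights.

4. **Can an existing model be protected cheaply?** Yes, if each input begins with $k$ random bits. After one layer is added to an $L$-layer model, any prefix of length at most $n$ has a noticeable effect with probability at most $nL/2^k$. No weights need to be secret.

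## 2 Background

### 2.1 The transformer architecture

We use the decoder of Petrov et al. (2024a) with two common additions: residual connections, and normalization of the attention input. The vocabulary is $[V]=\{1,\dots,V\}$ with $V\ge2$, and the context size is $N$. A *word* is a nonempty sequence of at most $N$ tokens.

On the input $X=x_1\cdots x_p$, the initial state $h_i^1\in\mathbb R^d$ is the sum of a token embedding and a position embedding. Write $\nu(h)=h/\|h\|$, with $\nu(0)=0$. A *prefix* $S=(S^1,\dots,S^L)$ of length $n_S$ consists of one multiset of $n_S$ arbitrary vectors of $\mathbb R^d$ for each of the $L$ layers.

In layer $l$, position $i$ attends to the multiset $G=S^l\uplus\{h^l_1,\dots,h^l_i\}$. A head outputs

$$
\sum_{g\in G}A_{ig}\,W_V\nu(g),\qquad A_{ig}\propto\exp\big\langle W_Q\nu(h_i^l)+b_Q,\;W_K\nu(g)\big\rangle . \tag{1}
$$

If $t_i^l$ is the sum of these outputs over the heads, then $h_i^{l+1}=\mathrm{MLP}_l(h_i^l+t_i^l)$. Here $\mathrm{MLP}_l$ is a ReLU network of any finite size. *Depth* always means the number of attention layers.

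The logits $\tau(S;X)\in\mathbb R^V$ are a linear function of $h_p^{L+1}$. We write $\tau(X)$ when the prefix is empty. The *prediction* is the token with the largest logit, with ties broken by a fixed rule.

As in Section 4 of Petrov et al., the prefix does not displace the positions of the content. Ordinary prompts are part of $X$, so an implementation that preserves $\tau(X)$ for all $X$ also preserves the response to every prompt.

### 2.2 Prefix-proof transformers

A transformer is **$(n,K)$-prefix-proof** if every prefix $S$ of length at most $n$ has a set $\mathcal E_S$ of *exceptional words* such that:

- $\mathcal E_S$ contains at most $K$ words of each length;
- $S$ does not change the prediction on $X$ unless some proper initial segment of $X$ lies in $\mathcal E_S$.

The prefix is chosen after the weights, and the same prefix is used for all inputs. The case $K=0$ is complete immunity.

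## 3 No transformer can ignore every prefix

Attention does not record whether a vector came from the prefix or from the content. Two runs can therefore exchange these roles.

**Theorem 1 (Swapping content and prefix).** *For every transformer and any two words $u,u'$ of the same length $j$, there are prefixes $S,S'$ of length $j$ such that $\tau(S;uY)=\tau(S';u'Y)$ for every nonempty continuation $Y$.*

*Proof.* The states of $u$ at the input of layer $l$ depend only on the first $l-1$ layers of the prefix. We can therefore define both prefixes by induction on $l$. Let $S^l$ be the layer-$l$ states of $u'$ under $S'$, and let $S'^l$ be the layer-$l$ states of $u$ under $S$.

In both runs, the prefix and the first $j$ positions together contribute the multiset $S^l\uplus S'^l$ to layer $l$. By induction on $l$, all later positions have the same states in the two runs. ∎

**One forged token can affect many inputs.** If a model predicts differently on $aY$ and $a'Y$ for some tokens $a,a'$ and some nonempty $Y$, it is not $(1,0)$-prefix-proof. If it does so for every $Y$ of length $p-1$, then one of the two prefixes changes at least a fraction $1/(2V)$ of the predictions on inputs of length $p$.

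## 4 Any behaviour can be made immune up to one word of each length

Theorem 1 forges a single word. One might expect a long prefix to forge many words at once, especially when $n$ is far larger than the number of possible inputs. This can be prevented.

**Theorem 2 (Prefix-proof implementation).** *Let $F$ assign a vector of logits to every word, and let $n\ge1$. There is a transformer $\tau$ with $\lceil4\log_2n\rceil+10$ layers such that:*

1. *$\tau(X)=F(X)$ for every input $X$;*
2. *every prefix $S$ of length at most $n$ has a set $\mathcal E_S$, containing at most one word of each length, such that $\tau(S;X)=F(X)$ whenever no proper initial segment of $X$ lies in $\mathcal E_S$.*

*In particular, $\tau$ is $(n,1)$-prefix-proof.*

The proof is in Appendix A. We outline it here.

**The content can react to the prefix, but the prefix cannot react to the content.** A suitable head lets one position broadcast a vector $c$. All later positions, and the sender itself, receive $\beta+\lambda c$. The prefix chooses $\beta$ and $\lambda$ within bounds, but it must make the same choice for every input. In each round we let the sender attach to its token a fingerprint of what was received in the previous round.

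**Each round doubles the length of the shortest cycle of confusions.** Join two prefixes when they make two different words look the same to the receiver. At least one of them must then be decoded wrongly. If the resulting graph is a forest, we can root it and charge each prefix only for the edge to its parent. After $O(\log n)$ rounds, any cycle would need more interference than $n$ vectors can supply. The appendix implements this idea with a continuous decoder.

**The bound is optimal up to a factor of about two.** The exceptional words begin at most $\sum_{j\ge1}V^{p-j}<V^p/(V-1)$ inputs of length $p$. Section 3 shows that $V^p/(2V)$ can be unavoidable. Longer exceptional words extend at most $N$ further inputs. On all remaining inputs, the entire distribution over generated completions is unchanged.

**The property is stable.** Suppose each $F(X)$ has a unique largest entry. Normalized prefix vectors range over a compact set, and the content states in our construction are bounded away from zero. Hence every sufficiently small perturbation of the weights is still $(n,1)$-prefix-proof.

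## 5 Logarithmic depth is necessary

Theorem 2 uses unrestricted width. No amount of width can replace its depth.

**Theorem 3 (Two forgeries for every shallow model).** *Suppose an $L$-layer transformer makes three different predictions on the inputs $1x_\star$, $2x_\star$ and $3x_\star$, for some token $x_\star$. Then some prefix of length $n=4\cdot6^L$ changes at least two of these predictions.*

*Proof.* Let $h^l(x\mid S)$ be the state of the first position at the input of layer $l$, when its token is $x$. It depends only on $S^1,\dots,S^{l-1}$.

For $l=0,\dots,L$ we build a connected multigraph $\Gamma_l$ with $2\cdot6^l$ vertices and $2\cdot6^l+1$ oriented edges. Each edge $e:v\to v'$ has two different labels $x_e,x'_e\in\{1,2,3\}$, at its tail and its head. The edge ends at any one vertex have different labels. Each vertex $v$ carries the first $l$ layers of a prefix $S_v$ of length $n$, and every edge satisfies

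$$
S_v^m\uplus\{h^m(x_e\mid S_v)\}=S_{v'}^m\uplus\{h^m(x'_e\mid S_{v'})\}\qquad\text{for all }m\le l. \tag{2}
$$

The graph $\Gamma_0$ has two vertices and three parallel edges, labelled $(1,2)$, $(2,3)$ and $(3,1)$.

*The next graph.* Let $E$ be the edge set of $\Gamma_l$. Choose a rooted spanning tree, and let $e_1,e_2$ be the two edges outside it. Let $f_v\in\{0,\pm1\}^E$ be the signed indicator of the tree path from the root to $v$. For $e_k:v\to v'$, put $C_k=f_v+\mathbf 1_{e_k}-f_{v'}$. This is the signed indicator of a cycle.

The vertices of $\Gamma_{l+1}$ are the triples $(v,i,j)$ with $i\in\{0,1,2\}$ and $j\in\{0,1\}$. Each of the six pairs $(i,j)$ receives a copy of the tree. We add the four copies of $e_1$ that raise $i$ by one, and the three copies of $e_2$ that raise $j$ by one. Labels and the first $l$ prefix layers are inherited. The new graph is connected, has the required size, and satisfies the conditions on labels.

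*The next prefix layer.* Give the vertex $(v,i,j)$ the vector $f=f_v+iC_1+jC_2$. Its entries lie in $[-4,4]$. Crossing a copy of an edge $e$ raises the coordinate $f(e)$ by one and changes no other coordinate.

For $e:v\to v'$ in $\Gamma_l$, put $\alpha_e=h^{l+1}(x_e\mid S_v)$ and $\alpha'_e=h^{l+1}(x'_e\mid S_{v'})$. At a new vertex with vector $f$, let prefix layer $l+1$ contain $4+f(e)$ copies of $\alpha_e$ and $4-f(e)$ copies of $\alpha'_e$, for each $e\in E$. This uses $8|E|\le24\cdot6^l\le n$ vectors, and we pad with zeros. Crossing a copy of $e$ replaces one $\alpha'_e$ by one $\alpha_e$, which gives (2) for $m=l+1$.

*Counting errors.* For an edge of $\Gamma_L$, equation (2) shows that the second position attends to the same multisets in the two runs. Thus $\tau(S_v;x_ex_\star)=\tau(S_{v'};x'_ex_\star)$. The unprefixed predictions on these inputs differ, so the prediction is changed at one end at least. There are more edges than vertices, so some vertex has two changed ends. These have different labels. ∎

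Two such changes require two exceptional words of length one. Combining Theorems 2 and 3 gives the cost of immunity.

**Corollary (Optimal depth).** *Let $F$ make three different predictions on three two-token inputs with the same last token. The least depth $L^*(n)$ of an $(n,1)$-prefix-proof transformer that computes $F$ satisfies*

$$
\log_6(n/4)<L^*(n)\le\lceil4\log_2n\rceil+10 .
$$

Theorems 1 and 3 use only causality and the fact that attention is a function of a multiset. They remain true with any normalization, any tokenwise maps in place of the MLPs, and prefixes that shift the content positions.

## 6 A few random bits can replace depth

Suppose the operator places a *nonce* $r\in\{\pm1\}^k$ before each input, written with two vocabulary tokens. We can then keep the original network and protect its attention heads directly. In this section only, the new model's MLPs may also apply $\nu$ to a block of coordinates.

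**Theorem 4 (Protecting a given model).** *Let $\tau$ have $L$ layers and width $d$, and suppose its states are nonzero on all inputs. For all $n,k\ge1$ and $\eta>0$, there is a transformer $\tau'$ with $L+1$ layers, context size $N+k$ and width $O(d+k\log(2kn))$ with the following property. For every prefix $S$ of length at most $n$, all but at most $nL$ nonces $r$ satisfy*

$$
\|\tau'(S;rX)-\tau(X)\|\le\eta\qquad\text{for every input }X.
$$

*For the empty prefix, every nonce satisfies this.*

The last $L$ layers of $\tau'$ reuse the heads and MLPs of $\tau$. The first has $k$ heads and an MLP that evaluates a network of size polynomial in $k$ and $\log n$. With $k=\lceil\log_2(nL/\varepsilon)\rceil$, a prefix chosen independently of a uniform nonce succeeds with probability at most $\varepsilon$. For example, 47 bits suffice for $n=10^6$, $L=100$ and $\varepsilon=10^{-6}$.

**The nonce need not be read correctly.** Theorem 1 shows that a prefix can forge the nonce too. However, all content positions receive essentially the same corrupted copy, and different nonces give different copies. The model turns this copy into a password, and each head attends only to vectors that carry it. One prefix vector can match at most one password. Appendix B gives the proof.

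## 7 Discussion and related works

**Limitations of prefix-tuning.** Wang et al. (2023) and Meyer et al. (2025) exhibit targets that prompts cannot reach, using rank, Lipschitz and covering arguments. Xiang (2026) bounds the influence of a prompt on distant positions under conditions on the model. Li et al. (2026) observe that no prefix is neutral for a head with nonzero value map. These works analyse a given model. To our knowledge, none minimizes the control of a prefix over all implementations of a given behaviour.

**Implications for eliciting skills.** Petrov et al. (2024a) train a model on four tasks and select any one of them with a short prefix. By Theorem 2, that model has a twin with identical logits on every input. No prefix of length at most $n$ changes the twin's completions, except on a small fraction of inputs. A test based on prefix-tuning therefore depends on the implementation as well as on the behaviour. Draguns et al. (2024) use cryptographic circuits to hide a particular backdoor from elicitation. Our guarantees concern all changes of behaviour and make no computational assumption.

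**Defences based on masking.** An operator who knows which vectors are untrusted can mask them out of attention, as in the span veto of Russinovich (2026). Our models receive no such label. Their weights must tell content from prefix.

**Communication under jamming.** Theorem 1 is a layerwise form of the symmetrization argument for arbitrarily varying channels (Blackwell et al., 1960; Csiszár & Narayan, 1988). Feedback for such channels goes back to Ahlswede (1973), and the use of a short shared key to defeat a jammer appears in Langberg (2004). A recent preprint (arXiv:2612.29259) studies feedback capacity under norm-limited noise that is independent of the message. These works concern rates. We count the messages that one jamming sequence can corrupt, and the rounds needed to bring that count down to one.

**Covers of graphs.** Recording how often a walk crosses each edge is the idea behind homology covers and the free differential calculus (Fox, 1953). The exponential growth of shortest relations along the derived series is also known (Elkasapy & Thom, 2015). We borrow these ideas for the doubling in Theorem 2 and the sixfold lift in Theorem 3.

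**Limitations.** The transformer in Theorem 2 is astronomically wide, and we do not know whether polynomial size is possible. Both constructions use large weights and exact arithmetic, and we do not claim that training would find them. They also need the prefix to pass through the normalization in (1). They therefore do not cover implementations that inject unconstrained keys and values directly. We do not treat rotary position encodings. The optimal depth for $K\ge2$ remains open.

## 8 Conclusion

A prefix can always forge one word, and a suitable implementation of any behaviour concedes no more than one word of each length. Achieving this against prefixes of length $n$ takes $\Theta(\log n)$ layers. With a short random nonce, one extra layer protects a given model with high probability. A model's input–output behaviour thus guarantees very little about what prefix-tuning can achieve on it.

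## A Constructing a prefix-proof transformer

Put $\delta=1/(3n)$. A pair $(\beta,\lambda)$ is *admissible* if $\|\beta\|\le n$ and $\delta\le\lambda\le1$. It is *silent* if $\beta=0$ and $\lambda=1$. We write $e_x\in\mathbb R^V$ for the one-hot vector of the token $x$.

### A.1 One head is a noisy broadcast

**Lemma 1.** *Let $a$ be a unit vector, and let $\Pi$ be the orthogonal projection onto a subspace $U\perp a$. Consider the head with score $T\langle a,\nu(g)\rangle$ and value $\sqrt T\,\Pi\nu(g)$. Suppose that*

$$h_j=a+c/\sqrt T+\zeta,$$

*where $c\in U$ is within $\eta\le1/2$ of a unit vector $c^\circ\in U$, and $\zeta$ is orthogonal to $a$ and $U$ with norm $O(1/T)$. Suppose all other content states are orthogonal to $a$.*

*Then each prefix of length at most $n$ determines an admissible pair $(\beta,\lambda)$, independent of the content, such that the head outputs $\beta+\lambda c^\circ+O(\eta+1/T)$ at every position $i\ge j$. The pair is silent for the empty prefix. The implied constant does not depend on the prefix.*

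*Proof.* Divide all unnormalized attention weights by $e^T$. Since $\|h_j\|^2=1+\|c\|^2/T+O(T^{-2})$, position $j$ has weight $e^{-1/2}+O(\eta+1/T)$ and value $c^\circ+O(\eta+1/T)$. Every other content position has weight $e^{-T}$ and a value of norm at most $\sqrt T$.

For a prefix vector $s$, put $\rho=\|\Pi\nu(s)\|$. Then $\langle a,\nu(s)\rangle\le\sqrt{1-\rho^2}\le1-\rho^2/2$. Its weight is therefore at most $1$, and its weighted value has norm at most $\sqrt T\rho\,e^{-T\rho^2/2}\le e^{-1/2}$.

So the prefix has total weight $Q\le n$ and total weighted value $P$ with $\|P\|\le ne^{-1/2}$. Up to the stated error, the output is

$$\frac{e^{-1/2}c^\circ+P}{e^{-1/2}+Q}.$$

Take $\lambda=1/(1+\sqrt e\,Q)$ and $\beta=P/(e^{-1/2}+Q)$. ∎

### A.2 Transformers can simulate broadcast protocols

A *protocol* has $R$ rounds. In round $l$, position $j$ sends a unit vector $c_{j,l}$, and all positions $i\ge j$ receive

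$$y_{j,l}=\beta_{j,l}+\lambda_{j,l}c_{j,l}.$$

The first signal is $c_{j,1}=e_{x_j}$. Each later signal is a continuous function of $x_j$ and the vectors that position $j$ has received. After round $R$, each position outputs a continuous function of its token and its received vectors. We call the family $(\beta_{j,l},\lambda_{j,l})$ the *interference*.

**Lemma 2.** *For every protocol and every $\varepsilon>0$, there is an $R$-layer transformer with the following property. Each prefix of length at most $n$ determines an admissible interference, silent for the empty prefix, such that on every input the last MLP computes the protocol's output within $\varepsilon$ in each coordinate.*

*Proof.* The state has four blocks: a one-hot position marker $a_j$, a signal scaled by $1/\sqrt T$, a memory scaled by $1/T$, and one inbox for each position. The embedding supplies the marker, the first signal, and a copy of the token in the memory.

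Each layer has $N$ heads. Head $j$ is the head of Lemma 1 with $a=a_j$, and it writes to inbox $j$. The MLP at position $i$ moves the inboxes $j\le i$ to the memory and clears all inboxes. It then computes the next signal, or the final output. Case distinctions on $i$ and $x_i$ are exact, since a ReLU network can multiply a bounded number by a bit.

ReLU networks approximate any continuous function uniformly on a compact set (Leshno et al., 1993). Choose networks that approximate the protocol's functions within $\eta$ whenever all received vectors have norm at most $n+2$. In the exact protocol, these norms are at most $n+1$.

Now apply Lemma 1 and uniform continuity, by induction on the round. The simulation error tends to zero as $\eta$ and $1/T$ do, uniformly over prefixes and inputs. ∎

### A.3 The protocol

Put $R=\lceil4\log_2n\rceil+10$ and $M=2^{R-2}$, so that $M>144n^4$.

**Fingerprints.** For any closed ball $B$ in a Euclidean space, there is a continuous map $\phi$ from that space to unit vectors such that

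$$
\phi(y)\perp\phi(y')\quad\text{whenever } y,y'\in B \text{ and } \|y-y'\|\ge\delta/2. \tag{3}
$$

To construct it, take a finite $\delta/8$-net $\{\theta_k\}$ of $B$ and normalize the vector with coordinates $(\delta/4-\|y-\theta_k\|)_+$. Outside $B$, first project onto $B$.

**Signals.** Fix a position $j$. Its *view* is $v=(v_1,\dots,v_R)$, where

$$v_1=(y_{1,1},\dots,y_{j,1}),\qquad v_l=y_{j,l}\quad(l\ge2).$$

Every later position also receives this view. The vector $v_1$ lies in the ball $\mathcal W$ of radius $(n+1)\sqrt j$ about the origin.

In round $l\ge2$, position $j$ sends $e_{x_j}\otimes\phi_l(v_{l-1})$. Here $\phi_2$ satisfies (3) on $\mathcal W$, and each later $\phi_l$ satisfies (3) on the ball of radius $n+2$ about the origin.

Let $b=(\beta_l,\lambda_l)_{l=2}^R$ be the interference on position $j$ after round 1. Write $\Phi(b,w,x)$ for the view defined by

$$
v_1=w,\qquad v_l=\beta_l+\lambda_l\,e_x\otimes\phi_l(v_{l-1})\quad(2\le l\le R). \tag{4}
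$$

Conversely, a view $v$, a token $x$ and numbers $\lambda_l$ determine the vectors $\beta_l$ uniquely and continuously.

### A.4 Long chains of confusions need large interference

A *chain of length $t\ge0$ from $(v,x)$* consists of views $v^0=v,v^1,\dots,v^t$, interferences $b^0,\dots,b^t$, and tokens $x^0=x,x^1,\dots,x^t$ and $z^1,\dots,z^t$. We require that all $\lambda_l^s\in[\delta,1]$, and that

$$
v^s=\Phi(b^s,v_1^s,x^s)\qquad(0\le s\le t),
$$

$$
v^s=\Phi(b^{s-1},v_1^s,z^s),\quad z^s\ne x^s,\quad v_1^s\in\mathcal W\qquad(1\le s\le t).
$$

Thus each view after the first has two explanations, with different tokens. A chain is determined by $v$, the tokens, the numbers $\lambda^s_l$ and the vectors $v_1^1,\dots,v_1^t$. Apart from $v$, these parameters range over a compact set.

The *defect* of the chain is

$$
\Delta=\sum_{s=1}^t\big(\delta-\|v_1^s-v_1^{s-1}\|\big)_++\sum_{s=0}^t\sum_{l=2}^R\big(\|\beta_l^s\|-n\big)_+ .
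$$

Write $f_l^s=\phi_l(v_{l-1}^s)$. Subtracting the two explanations of $v^s$ gives

$$
\beta_l^s-\beta_l^{s-1}=\big(\lambda_l^{s-1}e_{z^s}-\lambda_l^se_{x^s}\big)\otimes f_l^s. \tag{5}
$$

The first factor has norm at least $\delta$, because $z^s\ne x^s$.

**Lemma 3.** *If $v_1\in\mathcal W$, $t\le M$ and $\Delta<\delta/2$, then $f_R^0,\dots,f_R^t$ are pairwise orthogonal and $t<M$.*

*Proof.* All $\|\beta_l^s\|\le n+1$, so all $\|v_l^s\|\le n+2$ for $l\ge2$. Hence (3) applies to the views of the chain. We prove by induction on $l$ that

$$
\|v_l^s-v_l^r\|\ge\delta/2\qquad\text{whenever }0<s-r\le2^{l-1}. \tag{6}
$$

For $l=1$, this follows from $\Delta<\delta/2$. For $l\ge2$, equations (4) and (5) give

$$
v_l^s-v_l^r=-\lambda_l^re_{x^r}\otimes f_l^r+\sum_{r<q<s}\big(\lambda_l^{q-1}e_{z^q}-\lambda_l^qe_{x^q}\big)\otimes f_l^q+\lambda_l^{s-1}e_{z^s}\otimes f_l^s .
$$

Every term has norm at least $\delta$. The middle index $q=\lfloor(r+s)/2\rfloor$ is within $2^{l-2}$ of every index in $[r,s]$. By the induction hypothesis and (3), its term is orthogonal to all the others. The sum therefore has norm at least $\delta$, which proves (6).

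Taking $l=R-1$ in (6) and applying (3) gives the orthogonality claim. Summing (5) for $l=R$ then yields

$$\delta\sqrt t\le\|\beta_R^t-\beta_R^0\|\le2n+2\le4n.$$

Hence $t\le144n^4<M$. ∎

### A.5 Decoding with at most one exception

Define the *value* of a chain as

$$
t+1+M\big(1-\|\beta_R^t\|/\delta\big)_+-\frac{4M+2}{\delta}\,\Delta .
$$

The term with coefficient $M$ is a *bonus*, which will protect the empty prefix.

Let $D(v,x)$ be the largest value of a chain of length at most $M$ from $(v,x)$, or $0$ if that value is negative. It is continuous in $v$, being a maximum of a continuous function over a fixed compact set. A chain of length at most $M$ with positive value has $\Delta<\delta/2$, so Lemma 3 applies to it whenever $v_1\in\mathcal W$.

Define the margin

$$\mu(v,x)=D(v,x)-\max_{x'\ne x}D(v,x').$$

**Lemma 4.** *Let $b$ be admissible and $w,w'\in\mathcal W$. Put $v=\Phi(b,w,x)$ and $v'=\Phi(b,w',x')$.*

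1. *If $\|w-w'\|\ge\delta$, then $\mu(v,x)+\mu(v',x')\ge2$.*
2. *If $b$ is silent, then $\mu(v,x)\ge1$.*

*Proof.* (1) The chain of length zero with $b^0=b$ has no defect, so $D(v,x)\ge1$.

Let $x''\ne x'$, and suppose $D(v',x'')>0$. By Lemma 3, an optimal chain from $(v',x'')$ has length less than $M$. Prepend the view $v$, with interference $b$ and token $x$, and take $z^1=x'$. The result is a chain from $(v,x)$ that is one step longer and has the same defect and bonus. Hence, in all cases,

$$D(v,x)\ge1+\max_{x''\ne x'}D(v',x'').$$

Exchange the roles of $(v,x)$ and $(v',x')$, and add the two inequalities.

(2) The chain of length zero with $b^0=b$ earns the full bonus, so $D(v,x)\ge M+1$.

Consider a chain of length at most $M$ and positive value from $(v,x'')$, where $x''\ne x$. It has $\beta_R^0=(e_x-\lambda_R^0e_{x''})\otimes f_R^0$. By (5) and Lemma 3, $\beta_R^t$ is a sum of $t+1$ orthogonal vectors, each of norm at least $\delta$. The chain earns no bonus, so its value is at most $t+1\le M$. ∎

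*Proof of Theorem 2.* Fix an admissible interference. The view of position $j$ depends only on the word $u=x_1\cdots x_j$. Call $u$ exceptional if the margin of $x_j$ at this view is less than $1$.

Two different words of length $j$ differ at some position $i$. Their vectors $y_{i,1}$ are then at distance $\sqrt2\,\lambda_{i,1}\ge\delta$, so their vectors $v_1$ are at least $\delta$ apart. By Lemma 4, at most one word of each length is exceptional. Under silent interference, none is.

Let $v^{(j)}$ and $\mu_j$ be the view and margin of position $j$, and put $\operatorname{clip}(s)=\min(1,s_+)$. Position $p$ outputs a vector with one coordinate for every word $Z$. The coordinate is zero unless $Z$ has length $p$, in which case it is

$$
\mathbf 1[Z_p=x_p]\prod_{j<p}\operatorname{clip}\big(\mu_j(v^{(j)},Z_j)\big).
$$

If one token has margin at least $1$, all other tokens have negative margin. So when no proper initial segment of $X$ is exceptional, this output is exactly the one-hot vector of $X$.

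Apply Lemma 2 with $\varepsilon=1/4$, and append the coordinatewise map $s\mapsto\operatorname{clip}(2s-1/2)$ to the last MLP. This restores the one-hot vector exactly. A linear readout whose column $Z$ is $F(Z)$ gives the required logits. ∎

## B Protecting a given transformer with a nonce

### B.1 Passwords

**Lemma 5.** *There is a ReLU network $\psi:\mathbb R^k\to\mathbb R^{2m}$, with $m=O(k\log(2kn))$ and size polynomial in $k$ and $\log n$, such that on $[-n-2,n+2]^k$ we have $\|\psi\|\ge0.9$ and*

$$\langle\nu(\psi(y)),\nu(\psi(y'))\rangle\le1/2\qquad\text{whenever }\delta\le\|y-y'\|_\infty\le2 .$$

*Proof.* We use random Fourier features (Rahimi & Recht, 2007). Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $[-A,A]^k$, where $A=10/\delta$. The unit vectors

$$\psi^\circ(y)=m^{-1/2}\big(\cos\langle\omega_t,y\rangle,\ \sin\langle\omega_t,y\rangle\big)_{t\le m}$$

have inner products $\kappa(y-y')$, where $\kappa(z)=m^{-1}\sum_t\cos\langle\omega_t,z\rangle$.

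For $\|z\|_\infty\ge\delta$, the mean of $\kappa(z)$ is $\prod_j\sin(Az_j)/(Az_j)\le0.1$. By Hoeffding's inequality, $\kappa(z)>0.2$ with probability at most $e^{-m/200}$.

The function $\kappa$ is $kA$-Lipschitz in the maximum norm. Take a union bound over a $1/(10kA)$-net of $\{\delta\le\|z\|_\infty\le2\}$, which has $O(kn)^k$ points. For a suitable $m=O(k\log(2kn))$, some choice of frequencies has $\kappa\le0.3$ on this whole set.

The arguments of the sines and cosines are $O(kn^2)$. On this range, reduction modulo the period up to reflection takes $O(\log(2kn))$ ReLU layers of constant width, by composing tent maps (Telgarsky, 2016). A fixed piecewise linear function then approximates each sine and cosine within $0.01$. The resulting $\psi$ satisfies $\|\psi-\psi^\circ\|\le0.015$ and $\|\nu(\psi)-\psi^\circ\|\le0.03$, which gives both claims. ∎

### B.2 Proof of Theorem 4

Let $\sigma>0$ be small, and put $T=\sigma^{-4}$. Implied constants may depend on $\tau$, $n$ and $k$, but not on $\sigma$ or the prefix.

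**The first layer distributes a password.** Each nonce position $j\le k$ has its own marker $a_j$, and all later positions share one further marker. The token embedding supplies the signal $r_j/\sqrt T$. A memory block, scaled by $1/T$, holds the embedding of $\tau$ with positions shifted by $k$.

Use $k$ heads from Lemma 1. Every position $i>k$ receives $y(r)+O(1/T)$, where $y(r)_j=\beta_j+\lambda_jr_j$ and the admissible pairs depend only on the prefix. Its MLP applies $\nu\circ\psi$ and obtains a unit vector

$$\pi_i=\pi(r)+O(1/T),\qquad\text{where }\pi(r)=\nu(\psi(y(r))).$$

Different nonces satisfy $2\delta\le\|y(r)-y(r')\|_\infty\le2$, so $\langle\pi(r),\pi(r')\rangle\le1/2$. Nonce positions set their password to zero and keep it so.

**The remaining layers check the password.** Let $h_i$ be the current approximation to the corresponding state of $\tau$. Position $i>k$ stores

$$g_i=\big(\pi_i,\ \sigma\nu(h_i),\ \sigma^2h_i,\ 0\big),$$

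so that $\|g_i\|^2=1+\sigma^2+O(\sigma^4)$.

For any vector $g$, let $\bar\pi(g)$ be the first block of $\nu(g)$, and let $\xi(g)$ be $1/\sigma$ times its second block. Each head of $\tau$ is replaced by the head with score

$$
\sigma^{-2}\langle\bar\pi(g_i),\bar\pi(g)\rangle+\big\langle W_Q\xi(g_i)+b_Q,\ W_K\xi(g)\big\rangle \tag{7}
$$

and value $W_V\xi(g)$, written to the fourth block. This head has the form (1). The MLP adds the fourth block to $h_i$, applies the MLP of $\tau$, and restores the format above. The logits are read from the third block.

**Few nonces are bad.** Call $r$ *bad* if $\langle\pi(r),\bar\pi(s)\rangle>0.9$ for some prefix vector $s$ in the last $L$ layers. If one $s$ did this for two nonces $r\ne r'$, then $\|\pi(r)+\pi(r')\|>1.8$. This would give $\langle\pi(r),\pi(r')\rangle>0.62$, a contradiction. So at most $nL$ nonces are bad, and none is bad for the empty prefix.

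**All other nonces reproduce $\tau$.** Let $r$ be a nonce that is not bad, and let $i>k$. For $g=g_j$ with $k<j\le i$, the first term of (7) is

$$\frac{\sigma^{-2}}{1+\sigma^2}+O(\sigma^2),$$

and the constant part cancels in the softmax. Also $\xi(g_j)=\nu(h_j)+O(\sigma^2)$. Among these positions, the head therefore reproduces the corresponding head of $\tau$ up to $O(\sigma^2)$.

Any prefix vector or nonce position has score at most $0.9\sigma^{-2}+O(1/\sigma)$ and a value of norm $O(1/\sigma)$. There are at most $n+k$ of them. Their total effect on the output is at most

$$O(1/\sigma)\exp\big(-0.1\sigma^{-2}+O(1/\sigma)\big),$$

which tends to zero with $\sigma$.

There are finitely many inputs, and $\nu$ is continuous at the nonzero states of $\tau$. By induction on the layer, the vectors $h_i$ remain bounded and converge to the states of $\tau$ as $\sigma\to0$. The convergence is uniform over inputs, prefixes and nonces that are not bad. A sufficiently small $\sigma$ therefore gives error at most $\eta$. ∎
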